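# Heavy-Tailed Interference Limits the Acceleration of Linear-Span Methods in High-Dimensional Over-the-Air Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang, Chen, Quek and Poor analyzed analog over-the-air gradient descent (GD) under $\alpha$-stable interference, $1<\alpha<2$, and proposed momentum to speed it up. We determine how much such modifications can gain on quadratic losses whose Hessian satisfies their contraction condition, $\|I-H\|_\alpha\le 1-1/\kappa$. We allow every server that keeps the model in the linear span of the received gradients. This covers momentum, averaging and norm clipping.

Let the interference have independent entries of scale $\delta$, and let $\varepsilon$ be a sufficiently small target for the mean absolute error per entry. Without fading, and in sufficiently high (exponentially large) dimension, the optimal number of rounds is

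$$
\Big(\frac{\kappa\delta}{\varepsilon}\Big)^{\frac{\alpha}{\alpha-1}}+\sqrt\kappa\,\log\frac1\varepsilon+\frac{\kappa\log^2(1/\varepsilon)}{\log\max\{1/\varepsilon,\ 1/(\delta\kappa^{1/\alpha})\}}
$$

up to factors depending only on $\alpha$. The lower bound persists under fading with a finite moment of order $\alpha/(\alpha-1)$.

The last term can eliminate acceleration. For $\varepsilon=1/\kappa$ and $\delta=1/\kappa^2$, no such server improves on the $\Theta(\kappa\log\kappa)$ rounds of plain GD. Yet $O(\sqrt\kappa\log\kappa)$ unfaded rounds suffice if the interference is Gaussian, or if the server leaves the span by taking entrywise medians. For sufficiently weak interference, we also determine the dependence on the dimension $d$, above a quasi-polynomial threshold, within a factor $O(\sqrt{\log\log d})$.

## I. Introduction

Consider $N$ agents and an edge server that jointly minimize

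$$
f(w)=\frac1N\sum_{n=1}^N f_n(w),\qquad w\in\mathbb R^d .
$$

In analog over-the-air training [2], the agents transmit their gradients at the same time, and the server observes a faded sum plus interference. Yang et al. [1] modeled the entries of the interference as independent $\alpha$-stable variables. Using a contraction of the gradient step in the $\alpha$-norm, they obtained the rate $k^{-(\alpha-1)}$ for the $\alpha$-th power of the error. They obtained the same rate with momentum, and argued that tuning the momentum weight makes training faster.

This paper asks how much faster. With clean gradients, momentum reduces the dependence on the condition number from $\kappa$ to $\sqrt\kappa$, and weak Gaussian noise does not change this. One might expect heavy tails to change only the statistical part of the rate. We show that in high dimensions they can also remove the gain from $\kappa$ to $\sqrt\kappa$, even when the interference is too weak to slow plain GD.

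### A. Main Contributions

All results concern quadratic losses with $\|I-H\|_\alpha\le1-1/\kappa$, independent interference entries, and a mean absolute error per entry below a constant depending on $\alpha$.

- We prove a lower bound for all servers that stay in the span of the received gradients, even if they choose their coefficients knowing the loss and all the interference. It holds above a quasi-polynomial dimension threshold and reaches full strength in exponential dimension. It allows fading with a finite moment of order $\alpha/(\alpha-1)$ (Theorem 1).
- Without fading, we match the bound up to constants in exponential dimension, at every interference level. For weak interference, we match it up to $O(\sqrt{\log\log d})$ in all dimensions above the threshold (Theorem 2).
- We show that both the heavy tail and the span restriction are needed. Without fading and at weak interference, momentum accelerates under Gaussian noise, or after an entrywise median of three receptions (Proposition 1).

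### B. Prior Art

The contraction condition comes from Wang et al. [3], who introduced $p$-positive definite Hessians. Later work analyzed unmodified stochastic gradient methods without this condition [4], [5], obtained accelerated rates by norm clipping [6], and studied momentum with averaging under stable noise [7]. Guarantees based on the Euclidean norm of the noise do not settle our question. Here that norm is of order $\delta d^{1/\alpha}$, while the minimizer has norm at most $\sqrt d$.

The standard lower bounds are the noiseless term $\sqrt\kappa\log(1/\varepsilon)$ [8] and a statistical term with exponent $\alpha/(\alpha-1)$ [8], [9]. The first two terms of our bound are of these types. To our knowledge the third is new. Known limits on acceleration concern adversarial gradient errors [10], or particular momentum families under finite-variance noise [11], sampling noise [12] or non-quadratic losses [13]. Our obstruction arises from additive, symmetric, independent noise on quadratics, and it applies to all span methods.

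Several ingredients have precedents.

- The adjacency operator of a regular tree has non-real spectrum in the $p$-norm for $p\ne2$ [14]. Lemma 2 transfers this effect to a finite symmetric matrix, at every coordinate and with an asymptotically sharp norm. Related estimates for sparse sign matrices acting on sparse vectors appear in [15].
- Trade-offs between the degree of a polynomial and the size of its coefficients are studied in [16].
- Our upper bounds combine Chebyshev extrapolation of GD iterates (see [17]) with Carne's random-walk identity [18].
- Taking medians before an accelerated method is an idea used in [19]. We include it for comparison.

Throughout, $\|\cdot\|_p$ denotes the $p$-norm or its induced matrix norm, and $e_i$ is a coordinate vector. The Chebyshev polynomials of the first and second kind are $T_n$ and $U_n$. All positive constants $c,C,\varepsilon_0$, and those in asymptotic notation, depend only on $\alpha$.

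Section II gives the model. Section III presents the lower bound and Section IV the upper bounds. Section V concludes. The longer proofs are in the Appendix.

## II. System Model

### A. Setting

Every agent holds the loss

$$
f(w)=\tfrac12\langle w-w^*,H(w-w^*)\rangle,\qquad \|w^*\|_\infty\le1 .
$$

**Definition 1.** For $\kappa\ge4$, a real symmetric matrix $H$ is *admissible* if $\|I-H\|_\alpha\le1-1/\kappa$.

This is the contraction of [1, Lemma 2], with the step size absorbed into $H$. The eigenvalues of an admissible matrix lie in $[1/\kappa,2]$. By Hölder's inequality,

$$
\sum_i(Hv)_i\,\mathrm{sgn}(v_i)|v_i|^{\alpha-1}\ge\|v\|_\alpha^\alpha/\kappa .
$$

Hence $f$ is strongly convex and smooth, and its Hessian is $\alpha$-positive definite, as Assumptions 1–3 of [1] require. We omit the global gradient bound of [1], which no strongly convex function on $\mathbb R^d$ satisfies.

### B. Over-the-Air Training

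Starting from $w_0=0$, in round $k$ the server broadcasts $w_k$ and receives

$$
g_k=h_kH(w_k-w^*)+\xi_k,\qquad h_k=\frac1N\sum_{n=1}^Nh_{n,k}. \tag{1}
$$

We assume $\mathbb E|h_{n,k}|^{\alpha/(\alpha-1)}\le1$. After normalization, this includes Rayleigh, Rician and Nakagami fading. *No fading* means $h_{n,k}=1$.

**Definition 2.** A *span server* with $K$ rounds chooses

$$
w_k\in\mathrm{span}\{g_0,\dots,g_{k-1}\},\qquad 1\le k\le K,
$$

and outputs $w_K$. Its coefficients may be random, and may depend on $H$, $w^*$ and all past and future fading and interference.

**Remark 1.** The class contains GD and momentum with arbitrary schedules, Nesterov's method, restarts and averaging. It also contains normalization, norm clipping, geometric medians of repeated receptions, conjugate gradients and Anderson acceleration. It excludes entrywise nonlinear rules such as Adam.

### C. Interference and Error Measure

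The entries of the vectors $\xi_k$ are independent across coordinates and rounds. Each has characteristic function $\exp(-\delta^\alpha|\omega|^\alpha)$, where $1<\alpha<2$ and $\delta>0$. Thus, for fixed vectors $v_j$,

$$
\sum_j\langle v_j,\xi_j\rangle\ \text{ is symmetric stable with scale }\ \delta\Big(\sum_j\|v_j\|_\alpha^\alpha\Big)^{1/\alpha}. \tag{2}
$$

The mean absolute value and the upper quartile of such a variable are constant multiples of its scale. Its $\alpha$-th absolute moment is infinite, although [1] treats it as finite. We therefore use first moments. A server *achieves accuracy $\varepsilon$* in dimension $d$ if

$$
\frac1d\,\mathbb E\|w_K-w^*\|_1\le\varepsilon
$$

for every admissible $d\times d$ matrix $H$ and every $\|w^*\|_\infty\le1$.

We assume $d\ge16$ and $0<\varepsilon\le\varepsilon_0$ for a sufficiently small constant $\varepsilon_0$. Table I collects the notation.

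**Table I: Notation Summary**

| Symbol | Definition | Meaning |
|---|---|---|
| $\ell$ | $\log(1/\varepsilon)$ | logarithmic accuracy |
| $K_0$ | $\sqrt\kappa\,\ell$ | rounds of noiseless momentum |
| $\Lambda$ | $\max\{\ell,\ \log(1/(\delta\kappa^{1/\alpha}))\}$ | logarithmic signal-to-interference ratio, at least $\ell$ |
| $D$ | $\log d/\log\log d$ | dimension parameter |
| $K_\star$ | $(\kappa\delta/\varepsilon)^{\alpha/(\alpha-1)}+K_0+\kappa\ell^2/\Lambda$ | complexity in high dimension |

## III. Lower Bound on the Number of Rounds

This section contains the main result. By (2), a server that filters the interference through a polynomial $Q(H)$ leaves noise of scale $\delta\|Q(H)e_i\|_\alpha$ in entry $i$. When $\alpha=2$, this is controlled by the values of $Q$ on the real spectrum of $H$. When $\alpha<2$, it can be comparable to the values of $Q$ on a complex disc, where accelerating polynomials are exponentially large.

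### A. Preliminaries

The first lemma extracts a single polynomial from an adaptive server.

**Lemma 1.** *Let $H_1,\dots,H_J$ be admissible matrices of order at most $V$, with positive weights $\mu_t$ whose sum is at most one. Suppose a span server achieves accuracy $\varepsilon$ in $K$ rounds, in dimension $d\ge C(JVK)^2$. Then there is a real polynomial $Q$ of degree less than $K$ such that, with $P(z)=1-zQ(z)$,*

$$
\sum_{t:\,H_t\text{ has order }1}\mu_t|P(H_t)|\le C\varepsilon,\qquad
\min_i\|Q(H_t)e_i\|_\alpha\le\frac{CK^{1-1/\alpha}\varepsilon}{\delta\mu_t}\quad\text{for all }t. \tag{3}
$$

*Proof.* See Appendix A. ∎

The second lemma supplies the hard instance: a symmetric matrix that behaves like a one-sided shift at every coordinate.

**Lemma 2.** *For every integer $r\ge2$ there is a real symmetric matrix $B$ of order at most $r^{Cr}$, with $\|B\|_\alpha=1$, such that*

$$
|R(y)|\le\frac{\|R(B)e_i\|_\alpha}{1-r^{-2}-|y|}
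$$

*for every coordinate $i$, every real polynomial $R$ of degree less than $r$, and every complex $y$ with $|y|<1-r^{-2}$.*

*Proof.* See Appendix B. ∎

The third lemma is a classical form of Chebyshev's extremal property.

**Lemma 3.** *Let $a\ge4$ and $n\ge1$. Let $\zeta_0,\dots,\zeta_n$ be the extremal points of $T_n$, mapped affinely to $[1,a]$. There are positive weights $\pi_i$ with sum one such that every polynomial $p$ of degree at most $n$ satisfies*

$$
|p(0)|\le e^{4n/\sqrt a}\sum_i\pi_i|p(\zeta_i)| .
$$

*Proof.* Lagrange interpolation gives $p(0)=\sum_il_ip(\zeta_i)$, where the $l_i$ alternate in sign. Applying this to the shifted Chebyshev polynomial gives

$$
\sum_i|l_i|=T_n\Big(\frac{a+1}{a-1}\Big)\le\Big(\frac{\sqrt a+1}{\sqrt a-1}\Big)^n\le e^{4n/\sqrt a}.
$$

Take $\pi_i$ proportional to $|l_i|$. ∎

### B. Lower Bound for Span Servers

**Theorem 1.** *In the model of Section II, suppose $D\ge C\log K_\star$. Every span server that achieves accuracy $\varepsilon$ in $K$ rounds satisfies*

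$$
K\ge c\left[\Big(\frac{\kappa\delta}{\varepsilon}\Big)^{\frac\alpha{\alpha-1}}+K_0+\min\Big\{\frac{\kappa\ell^2}{\Lambda},\ K_0\sqrt{\frac D\Lambda}\Big\}\right]. \tag{4}
$$

*In particular, $K\ge cK_\star$ whenever $D\ge CK_\star$.*

*Proof.* See Appendix C. ∎

**Remark 2.** The first term says $\varepsilon^\alpha\ge c(\kappa\delta)^\alpha/K^{\alpha-1}$. So in these dimensions, neither momentum nor norm clipping improves the exponent found in [1]. Nor can they improve the multiplier attained by averaged GD (Appendix D) by more than a constant.

**Remark 3.** Suppose $D\ge CK_\star$, and that $\delta$ is at least a fixed power of $\varepsilon$. Then the third term is of order $\kappa\log(1/\varepsilon)$, with a constant depending on that power. This is the running time of unaccelerated GD, and it is required even when the first term is negligible.

**Remark 4.** Full acceleration, $K=O(K_0)$, requires $\Lambda\ge c\min\{K_0,D\}$. Once this minimum exceeds a large multiple of $\ell$, the interference scale must be as small as $\exp(-c\min\{K_0,D\})$.

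**Remark 5.** The proof uses only that $\|w_K-w^*\|_1/d\le4\varepsilon$ with probability at least $3/4$. The bound is therefore not caused by rare bad runs. Since $\|v\|_1/d\le d^{-1/\alpha}\|v\|_\alpha$, it also applies to the $\alpha$-norm of [1], normalized per entry.

## IV. Achievability

### A. Matching Span Servers

**Theorem 2.** *In the model of Section II, suppose there is no fading.*

*(a) In every dimension, a fixed linear combination of GD iterates achieves accuracy $\varepsilon$ in $O(K_\star)$ rounds.*

*(b) If $\delta\le(\varepsilon/\kappa)^{20}$, a span server with fixed coefficients achieves accuracy $\varepsilon$ in $O\big(K_0\sqrt{1+(\log d)/\Lambda}\big)$ rounds.*

*The coefficients depend only on $\alpha,\kappa,\delta,\varepsilon$ and, in (b), on $d$.*

*Proof.* See Appendix D. ∎

Comparing the two theorems gives the round complexity.

**Corollary 1.** *Without fading, the least number of rounds in which a span server achieves accuracy $\varepsilon$ is $\Theta(K_\star)$ when $D\ge CK_\star$. If $\delta\le(\varepsilon/\kappa)^{20}$ and $D\ge C\log K_\star$, it is within a factor $O(\sqrt{\log\log d})$ of the right side of (4).*

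**Remark 6.** Under the weak interference of part (b), a slowdown polynomial in $\kappa$ requires $\log d$ to be polynomial in $\kappa$. The exponentially large dimension is thus necessary in that regime.

### B. Gaussian Interference and Entrywise Medians

**Proposition 1.** *Suppose there is no fading. Run the momentum recursion of [1] with learning rate $1/2$ and weight $\beta=(1-1/(2\sqrt\kappa))^2$. Assume either that the interference is Gaussian ($\alpha=2$), or that $1<\alpha<2$ and each update uses the entrywise median of three receptions at the same model. Then, in every dimension, after $K$ updates,*

$$
\frac1d\,\mathbb E\|w_K-w^*\|_1\le3e^{-K/(2\sqrt\kappa)}+C\delta\kappa^{3/4}.
$$

*Proof.* See Appendix E. ∎

**Remark 7.** Take $\varepsilon=1/\kappa$ and $\delta=1/\kappa^2$, with $\kappa$ large, no fading and $D\ge C\kappa\log\kappa$. The optimal number of rounds for span servers is $\Theta(\kappa\log\kappa)$, and plain GD attains it. The median server needs only $O(\sqrt\kappa\log\kappa)$ rounds. Entrywise processing therefore beats every combination of momentum and norm clipping by a factor of order $\sqrt\kappa$.

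## V. Conclusion

For quadratic losses obeying the contraction condition of [1], we determined the round complexity of span servers on unfaded channels in high dimension. Beyond the statistical and noiseless costs, heavy-tailed interference imposes a third cost, $\kappa\log^2(1/\varepsilon)/\Lambda$. Tuning the momentum weight cannot remove it, and weakening the interference reduces it only logarithmically. Some questions remain.

- *Is the factor $\log\log d$ necessary?* It comes from the growing degree of the graph in Lemma 2.
- *What does unknown fading add?* Theorem 1 allows it, but Theorem 2 does not.
- *What happens beyond quadratics?* The lower bound holds for any class containing our instances, but our extrapolation argument uses a constant Hessian.

## Appendix

### A. Proof of Lemma 1

We use the Vapnik–Chervonenkis theorem [20] in the following form. Take at least $C(q+\log(1/\eta))$ independent samples from a distribution on $\mathbb R^q$. With probability at least $1-\eta$, every closed half-space of probability at least $1/4$ contains at least $1/8$ of the samples.

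Let $V_t$ be the order of $H_t$, and put $m=\lceil C(K^2+\log(4JV))\rceil$. Let $H$ be block diagonal with $m+\lceil\mu_td/(2V_t)\rceil$ copies of each $H_t$. These use at most $d/2+JV(m+1)\le d$ coordinates. Fill the rest with an identity block, and let $w^*=\mathbf 1$. The matrix $H$ is admissible.

By (1), $g_k=h_kHw_k-(h_kHw^*-\xi_k)$. Induction on $k$ shows that, in every realization, there are real polynomials $Q_0,\dots,Q_{K-1}$ of degree less than $K$ with

$$
w_K=\sum_jQ_j(H)(h_jHw^*-\xi_j).
$$

Set $Q=\sum_jh_jQ_j$ and $P(z)=1-zQ(z)$. Then

$$
w^*-w_K=P(H)w^*+\sum_jQ_j(H)\xi_j. \tag{5}
$$

Fix a type $t$ and a position $i$ within its block. In each copy of $H_t$, the $i$-th entry of (5) equals $b_{t,i}=(P(H_t)\mathbf 1)_i$ plus the same linear form in the $K^2$ variables

$$
\langle H_t^le_i,\xi_j\rangle,\qquad 0\le l,j<K,
$$

where $\xi_j$ is restricted to that copy. These $K^2$-vectors are independent and identically distributed across copies.

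For any *fixed* polynomials, (2) shows that the linear form is symmetric stable with scale $\delta s_{t,i}$, where

$$
s_{t,i}=\Big(\sum_j\|Q_j(H_t)e_i\|_\alpha^\alpha\Big)^{1/\alpha}.
$$

So on a half-space of probability at least $1/4$, the entry has magnitude at least $|b_{t,i}|+c\delta s_{t,i}$.

Each of the following events has probability at least $3/4$:

1. The half-space property holds for all pairs $(t,i)$.
2. $\|w_K-w^*\|_1\le4\varepsilon d$.
3. $\sum_j|h_j|^{\alpha/(\alpha-1)}\le4K$.

The first follows from a union bound. The others follow from Markov's inequality, together with Jensen's inequality for the third.

Fix a realization in all three events. The first event covers all half-spaces at once, so it applies to the polynomials of this realization. Type $t$ occupies at least $\mu_td/2$ coordinates, and therefore

$$
\sum_t\frac{\mu_t}{16}\min_i\big(|b_{t,i}|+c\delta s_{t,i}\big)\le4\varepsilon .
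$$

Hölder's inequality and the third event give $\|Q(H_t)e_i\|_\alpha\le(4K)^{1-1/\alpha}s_{t,i}$. Both parts of (3) follow. ∎

### B. Proof of Lemma 2

Let $b=r^{C'}$, where the integer $C'$ is large in terms of $\alpha$. By the Erdős–Sachs theorem [21], there is a $b$-regular graph of girth greater than $2r$ on $V\le b^{2r+1}$ vertices. Form $M$ by replacing every nonzero entry of its adjacency matrix with an independent uniform sign. Put

$$
W=\begin{pmatrix}0&M\\M^{\mathsf T}&0\end{pmatrix}.
$$

This is a symmetric signing of the bipartite double cover, which is also $b$-regular with girth greater than $2r$.

**Step 1: A sharp norm bound.** We show that some choice of signs satisfies

$$
\|W\|_\alpha^{\alpha/2}\le(1-1/V)^{-2}\big(\sqrt b+Cb^{\alpha/4}\log^2V\big). \tag{6}
$$

For real $p,q$, let $\psi(p,q)=(|p+q|^\alpha-|p-q|^\alpha)/2$. This is odd in $q$, and

$$
|p+q|^\alpha\le|p|^\alpha+|q|^\alpha+\psi(p,q),\qquad|\psi(p,q)|\le4|pq|^{\alpha/2}. \tag{7}
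$$

The first inequality holds because the mean of $|p\pm q|^\alpha$ is at most $(p^2+q^2)^{\alpha/2}$. For the second, the mean value theorem gives $|\psi|\le4\max(|p|,|q|)^{\alpha-1}\min(|p|,|q|)$.

We use the Hoeffding and Bernstein inequalities [22, Theorems 2.6.2 and 2.8.1]. For independent centered $Z_v$, each of the following holds with probability at least $1-2e^{-u}$:

$$
\sum_vZ_v\le C\Big(u\sum_v\|Z_v\|_{\psi_2}^2\Big)^{1/2},
$$

$$
\sum_vZ_v\le C\Big(u\sum_v\|Z_v\|_{\psi_1}^2\Big)^{1/2}+Cu\max_v\|Z_v\|_{\psi_1}.
$$

Here $\psi_2$ and $\psi_1$ indicate the sub-Gaussian and sub-exponential norms.

Let $\mathcal N$ be the set of vectors in the unit $\alpha$-ball of $\mathbb R^V$ with entries in $V^{-2}\mathbb Z$. Rounding toward zero shows that

$$
(1-1/V)\|M\|_\alpha\le\max_{x\in\mathcal N}\|Mx\|_\alpha .
$$

For $s=1,2,4,\dots\le V$, consider pairs $x,y\in\mathcal N$ with disjoint supports of size at most $s$ and with $\|x\|_\infty^\alpha\le1/s$. There are at most $V^{Cs}$ such pairs.

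Fix one pair. Put $p=My$, $q=Mx$ and $\sigma_v^2=\sum_{v'\sim v}x_{v'}^2$. Then

$$
\max_v\sigma_v^\alpha\le b^{\alpha/2}/s,\qquad\sum_v\sigma_v^\alpha\le b\|x\|_\alpha^\alpha\le b .
$$

The $q_v$ are independent Rademacher sums. They are independent of $p$ because the supports are disjoint. Since $\alpha\le2$,

$$
\mathbb E|q_v|^\alpha\le\sigma_v^\alpha,\qquad\big\||q_v|^\alpha\big\|_{\psi_1}\le C\sigma_v^\alpha,\qquad\big\||q_v|^{\alpha/2}\big\|_{\psi_2}\le C\sigma_v^{\alpha/2}.
$$

Take $u$ to be a large constant times $s\log V$. Bernstein's inequality gives

$$
\|q\|_\alpha^\alpha\le b\|x\|_\alpha^\alpha+Cb^{1/2+\alpha/4}\log V .
$$

Given $p$, the variables $\psi(p_v,q_v)$ are independent and symmetric. Hoeffding's inequality and (7) give

$$
\sum_v\psi(p_v,q_v)\le Cb^{\alpha/4}\|p\|_\alpha^{\alpha/2}\sqrt{\log V}.
$$

By a union bound, with probability at least $3/4$ both estimates hold for all $s$ and all pairs. Also $\|M\|_\alpha^{\alpha/2}\ge\max\{\sqrt b,\|p\|_\alpha^{\alpha/2}\}$. Hence (7) yields

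$$
\|M(y+x)\|_\alpha^\alpha\le\|My\|_\alpha^\alpha+b\|x\|_\alpha^\alpha+Cb^{\alpha/4}\|M\|_\alpha^{\alpha/2}\log V. \tag{8}
$$

Now take any vector in $\mathcal N$ and rank its entries by decreasing magnitude. Apply (8) with $y$ holding the ranks below $s$, and $x$ holding the ranks in $[s,2s)$. Summing over $s$ and maximizing over $\mathcal N$ gives

$$
(1-1/V)^2\|M\|_\alpha^\alpha\le b+Cb^{\alpha/4}\|M\|_\alpha^{\alpha/2}\log^2V .
$$

Divide by $\|M\|_\alpha^{\alpha/2}\ge\sqrt b$. The same argument applies to $M^{\mathsf T}$, and $\|W\|_\alpha=\max\{\|M\|_\alpha,\|M^{\mathsf T}\|_\alpha\}$. So (6) holds with probability at least $1/2$.

Fix such signs. We have $\alpha<2$, $V>b$ and $\log V\le3r\log b$. For large $C'$, (6) therefore implies

$$
(b-1)^{1/\alpha}\le\|W\|_\alpha,\qquad\|W\|_\alpha+\sqrt b\le(1+r^{-2})(b-1)^{1/\alpha}. \tag{9}
$$

Set $B=W/\|W\|_\alpha$. Its order is $2V\le r^{Cr}$.

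**Step 2: Values in the disc.** Define

$$
F_0=1,\quad F_1(x)=x,\quad F_2(x)=x^2-b,\quad F_{j+1}=xF_j-(b-1)F_{j-1}\quad(j\ge2).
$$

The vector $F_j(W)e_i$ is the signed sum of the endpoints of the non-backtracking walks of length $j$ from $i$. By the girth condition, these vectors have disjoint supports for $j<r$. The $j$-th has at least $(b-1)^j$ entries equal to $\pm1$.

Write $R(x/\|W\|_\alpha)=\sum_{j<r}a_jF_j(x)$. Disjointness gives

$$
|a_j|(b-1)^{j/\alpha}\le\|R(B)e_i\|_\alpha .
$$

By induction, the recurrence gives $|F_j(x)|\le(|x|+\sqrt b)^j$ for complex $x$. Taking $x=y\|W\|_\alpha$ and using (9),

$$
|R(y)|\le\|R(B)e_i\|_\alpha\sum_{j\ge0}(|y|+r^{-2})^j .
$$

Summing the series proves the lemma. ∎

### C. Proof of Theorem 1

We may assume $K\le K_\star$. Since $\log d\ge D\ge C\log K_\star$, Lemma 1 applies to each list below, all of which have $O(K)$ blocks of order at most $d^{1/4}$. Every scalar in $[1/\kappa,1]$ is an admissible block.

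**Step 1: The statistical term.** Apply Lemma 1 to the single block $1/\kappa$, with weight one. Then $|P(1/\kappa)|\le C\varepsilon\le1/2$, so

$$
\kappa/2\le|Q(1/\kappa)|\le CK^{1-1/\alpha}\varepsilon/\delta .
$$

This gives the first term of (4).

**Step 2: The noiseless term.** Use the blocks $\zeta_i/\kappa$ and the weights $\pi_i$ from Lemma 3, with $n=K$ and $a=\kappa$. Then $1=P(0)\le C\varepsilon e^{4K/\sqrt\kappa}$. For small $\varepsilon_0$,

$$
K\ge K_0/8\ge\max\{\sqrt\kappa,13\}. \tag{10}
$$

**Step 3: The instance for the third term.** Since $\Lambda\ge\ell$, we may assume $K\le\kappa\ell$. Let

$$
r=\min\{K,\lfloor c_1D\rfloor\},
$$

where $c_1$ is small enough that the matrix $B$ of Lemma 2 has order at most $d^{1/4}$. The assumption on $D$ and (10) give $r\ge5\log K$. It suffices to prove

$$
K^2\ge cK_0^2\,r/\Lambda, \tag{11}
$$

because the two possible values of $r$ give the two entries of the minimum in (4). If $r<\Lambda$, then (11) follows from (10). So assume $r\ge\Lambda$.

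Let $S$ be the largest number $2^j$, $j\in\mathbb Z$, that is at most $\kappa r^2/(2500K^2)$. Then $S\le\min\{r^2,\kappa/2500\}$. Define

$$
a=C_2\Lambda^2/\ell^2,\qquad\Gamma=C_1(\Lambda+\log C_2),\qquad n=\lceil2(\Gamma+\ell)\rceil .
$$

The constant $C_1$ is fixed in Step 5, independently of $C_2$. The constant $C_2\ge8$ is fixed in Step 6.

The inequality $S<ar/\Lambda$ implies (11). Suppose, for a contradiction, that

$$
S\ge ar/\Lambda. \tag{12}
$$

Then $S\ge a\ge8$. Apply Lemma 1 to the following blocks.

- (i) The $K+1$ Chebyshev extremal points of $[1/\kappa,1]$, each with weight $1/(3(K+1))$.
- (ii) The scalars $\zeta_i/\kappa$ from Lemma 3, for the present $n$ and $a$, with weights $\pi_i/3$.
- (iii) The matrices $H_t=((1+t)I-tB)/\kappa$ for $t=8,16,\dots,S$, with weights $1/t$.

The matrices in (iii) are admissible, since $\|I-H_t\|_\alpha\le1-(1+t)/\kappa+t/\kappa$. The weights sum to less than one. There are $O(K)$ blocks, because $\Lambda\le r\le K$ and $\kappa\le K^2$. Let $P$ and $Q$ be the resulting polynomials.

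**Step 4: Reducing the degree.** By (3), $|P|\le CK\varepsilon$ at the points in (i). Their Lebesgue constant is at most $2K+1$, so $|P|\le K^2$ on $[1/\kappa,1]$.

Bernstein's growth inequality for polynomials states that

$$
|P(z)|\le\max_{[1/\kappa,1]}|P|\cdot\exp\Big(K\operatorname{arccosh}\frac{|z-1/\kappa|+|z-1|}{1-1/\kappa}\Big).
$$

Since $\operatorname{arccosh}(1+x)\le\sqrt{2x}$, on the circle $|z|=12S/\kappa$ we get

$$
|P(z)|\le K^2e^{11K\sqrt{S/\kappa}}\le K^2e^{r/4},\qquad|Q(z)|\le\kappa K^2e^{r/4}.
$$

Write $Q(z)=\sum_jq_jz^j$ and $\tilde Q(z)=\sum_{j<r}q_jz^j$. Cauchy's estimates give

$$
\sum_{j\ge r}|q_j|(3S/\kappa)^j\le2\kappa K^2e^{-r}\le1. \tag{13}
$$

We have $\|H_t\|_\alpha\le3S/\kappa$. Also $K^{1-1/\alpha}\varepsilon/\delta\le\kappa e^\Lambda$, because $K\le\kappa\ell$, $\varepsilon\ell\le1$ and $1/\delta\le\kappa^{1/\alpha}e^\Lambda$. So (3) and (13) give

$$
\min_i\|\tilde Q(H_t)e_i\|_\alpha\le Ct\kappa e^\Lambda .
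$$

Apply Lemma 2 to $R(y)=\tilde Q((1+t-ty)/\kappa)$ for $|y|\le1-2/t$. Since $t\le r^2$, we obtain

$$
|\tilde Q(\zeta/\kappa)|\le Ct^2\kappa e^\Lambda\qquad\text{for }\zeta\in\Delta_t:=\{\zeta:|\zeta-1-t|\le t-2\}. \tag{14}
$$

**Step 5: A bound around the origin.** Let $\Delta$ be the closed disc with diameter $[4,S+4]$. It lies inside $\Delta_S$.

Membership in $\Delta_t$ is equivalent to $|\zeta-3|^2\le2(t-2)\operatorname{Re}(\zeta-3)$. A point $\zeta\in\Delta$ has $\operatorname{Re}\zeta\ge4$, so it belongs to $\Delta_t$ whenever $t\ge|\zeta|^2$. Hence every $\zeta\in\Delta$ lies in $\Delta_t$ for some $t\le2|\zeta|^2$ from list (iii).

The polynomial $\tilde P(\zeta)=1-(\zeta/\kappa)\tilde Q(\zeta/\kappa)$ has degree at most $r$. By (14),

$$
|\tilde P(\zeta)|\le Ce^\Lambda|\zeta|^5\qquad\text{on }\Delta .
$$

On the boundary of $\Delta$ we have $|\zeta-5|\ge1$, and thus $|\zeta|\le6|\zeta-5|$. The function

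$$
\frac{\tilde P(\zeta)}{(\zeta-5)^5}\Big(\frac{S/2}{\zeta-4-S/2}\Big)^r
$$

is analytic outside $\Delta$ and vanishes at infinity. By the maximum principle, its modulus there is at most $Ce^\Lambda$. Consequently, for all $|\zeta|\le2a$,

$$
|\tilde P(\zeta)|\le Ce^\Lambda a^5(1+6a/S)^r\le Ca^5e^{7\Lambda},
$$

where the last step uses (12). In the same disc, (13) gives $|P(\zeta/\kappa)-\tilde P(\zeta)|\le1$. Since $a\le C_2\Lambda^2$, we can fix $C_1$, independently of $C_2$, so that

$$
|P(\zeta/\kappa)|\le e^\Gamma\qquad\text{for }|\zeta|\le2a. \tag{15}
$$

**Step 6: The contradiction.** Let $p$ be the Taylor polynomial of degree $n$ of $P(\zeta/\kappa)$ at zero. Then $p(0)=1$. By (15), its error on $|\zeta|\le a$ is at most $e^\Gamma2^{-n}\le\varepsilon$.

Lemma 3 and the bound (3) for list (ii) give $1\le C\varepsilon e^{4n/\sqrt a}$. Hence

$$
\frac\ell2\le\frac{4n}{\sqrt a}\le C\ell\,\frac{1+\log C_2}{\sqrt{C_2}},
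$$

with $C$ independent of $C_2$. This is false for large $C_2$. So (12) fails, which proves (11) and (4).

Finally, if $D\ge CK_\star$, then $D\ge K_0^2/\Lambda$. The minimum in (4) then equals $\kappa\ell^2/\Lambda$. ∎

### D. Proof of Theorem 2

Put $A=I-H$. For a polynomial $R$, we have $\|R(A)w^*\|_1/d\le\|R(A)\|_2$. So the bias is controlled by the eigenvalues of $A$.

**Part (a).** GD with unit step satisfies

$$
w_k-w^*=-A^kw^*-\sum_{j<k}A^{k-1-j}\xi_j .
$$

By (2), every entry of the noise term has scale at most $\delta\kappa^{1/\alpha}$. In particular, plain GD has error at most $e^{-k/\kappa}+C\delta\kappa^{1/\alpha}$.

*Case $\Lambda\le16\ell$.* Output the average of $w_{L+1},\dots,w_{2L}$. Its bias is at most $e^{-L/\kappa}$. Each $\xi_j$ enters through a symmetric matrix of $\alpha$-norm at most $\kappa/L$. So the noise contributes at most $C\delta\kappa L^{1/\alpha-1}$. It suffices to take

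$$
L=\big\lceil2\kappa\ell+C(\kappa\delta/\varepsilon)^{\alpha/(\alpha-1)}\big\rceil=O(K_\star).
$$

*Case $\Lambda>16\ell$.* Now $\delta\kappa^{1/\alpha}=e^{-\Lambda}$. Set

$$
n=\lfloor\min\{\Lambda/4,\,4K_0\}\rfloor,\qquad\tau=\lceil4\kappa\ell^2/n^2\rceil .
$$

Then $n\ge3\ell$ and $\tau\le\kappa$. Define

$$
R(y)=\frac{T_n((1+\tau/\kappa)y)}{T_n(1+\tau/\kappa)}=\sum_{i=0}^np_iy^i .
$$

We have $\sum_ip_i=1$. The Chebyshev recurrence gives $\sum_i|p_i|\le6^n\le e^{\Lambda/2}$.

Output $\sum_ip_iw_{i\tau}$. The eigenvalues of $(1+\tau/\kappa)A^\tau$ lie in $[-1,1]$. So the bias is at most

$$
1/T_n(1+\tau/\kappa)\le2e^{-n\sqrt{\tau/\kappa}}\le2\varepsilon^2 .
$$

The noise contributes at most $C6^n\delta\kappa^{1/\alpha}\le Ce^{-\Lambda/2}\le C\varepsilon^8$. The total is at most $\varepsilon$. The number of rounds is

$$
n\tau\le n+4\kappa\ell^2/n=O(K_0+\kappa\ell^2/\Lambda).
$$

**Part (b).** The assumption gives $\Lambda\ge20\ell+19\log\kappa$. If $\Lambda>16K_0$, part (a) already uses $O(K_0)$ rounds. Otherwise keep $n,\tau,p_i$ as above, and put $L=n\tau=O(K_0^2/\Lambda)$.

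Run undamped momentum,

$$
x_0=0,\qquad x_1=x_0-g_0,\qquad x_{m+1}=2x_m-x_{m-1}-2g_m,
$$

where $g_m$ is received at $x_m$. For the analysis, continue the recursion up to $m=L$. Let $X_k$ be a simple random walk from zero, and define

$$
v_k=\sum_m\mathbb P(|X_k|=m)\,x_m .
$$

Conditioning on the last step of the walk gives

$$
v_{k+1}=v_k-H(v_k-w^*)-\sum_m\mathbb P(|X_k|=m)\,\xi_m .
$$

Thus $v_k$ follows GD, driven by convex combinations of the interference vectors. By the triangle inequality and (2), each entry of its noise has mean absolute value at most $C\delta\kappa$. So $\sum_ip_iv_{i\tau}$ has error at most $2\varepsilon^2+C\kappa e^{-\Lambda/2}\le\varepsilon/2$.

The server outputs this sum with all terms $x_m$, $m>K$, deleted. To bound the deleted terms, solve the recursion:

$$
x_m-w^*=-T_m(A)w^*-U_{m-1}(A)\xi_0-2\sum_{j=1}^{m-1}U_{m-1-j}(A)\xi_j .
$$

We have $\|T_m(A)\|_2\le1$ and $\|U_j(A)e_i\|_\alpha\le(j+1)\sqrt d$. Hence $\mathbb E\|x_m\|_1/d\le CL^2\sqrt d$ for $m\le L$.

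By Hoeffding's inequality, $\mathbb P(|X_k|>K)\le2e^{-K^2/(2L)}$ for $k\le L$. The deletion therefore costs at most

$$
C6^nL^2\sqrt d\,e^{-K^2/(2L)} .
$$

Since $\log L=O(\Lambda)$, this is at most $\varepsilon/2$ for some

$$
K=O\big(\sqrt{L(\Lambda+\log d)}\big)=O\big(K_0\sqrt{1+(\log d)/\Lambda}\big).\qquad∎
$$

### E. Proof of Proposition 1

The median commutes with translations. So the entrywise median of three receptions equals the true gradient plus noise with independent symmetric entries. Such an entry exceeds $\delta u$ in magnitude only if two of the three stable variables do, which has probability at most $Cu^{-2\alpha}$. As $2\alpha>2$, its variance is at most $C\delta^2$. The same variance bound holds in the Gaussian case.

Let $\lambda\in[1/\kappa,2]$ be an eigenvalue of $H$, and put

$$
y=\frac{1+\beta-\lambda/2}{2\sqrt\beta}\in\Big[0,\ 1-\frac1{8\kappa}\Big].
$$

The error $z_k$ along a corresponding unit eigenvector satisfies

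$$
z_{k+1}=2\sqrt\beta\,y\,z_k-\beta z_{k-1}-\nu_k/2,\qquad z_{-1}=z_0,
$$

where the $\nu_k$ are independent and centered, with variance at most $C\delta^2$. Hence

$$
z_K=\beta^{K/2}\big(U_K(y)-\sqrt\beta\,U_{K-1}(y)\big)z_0-\frac12\sum_{j<K}\beta^{j/2}U_j(y)\,\nu_{K-1-j}.
$$

Writing $y=\cos\omega$ shows that $|U_j(y)|\le\sqrt{8\kappa}$ and $|U_K(y)-U_{K-1}(y)|\le\sqrt2$. So the coefficient of $z_0$ has magnitude at most $3e^{-K/(2\sqrt\kappa)}$. The variance of the noise term is at most $C\delta^2\kappa/(1-\beta)\le C\delta^2\kappa^{3/2}$. Sum over an orthonormal eigenbasis and use $\|v\|_1/d\le\|v\|_2/\sqrt d$. ∎
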